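Claude

*Autonomous unpublished manuscript*

Article

# When the Law of a Species Sampling Sequence Determines Its Latent Coalescent History

**Abstract:** The partition induced by a hierarchical species sampling sequence is the final result of a series of latent mergers. We ask whether its law determines the laws of these mergers and their order. We consider hierarchies of continuous depth, whose latent partitions form a time-inhomogeneous $\Lambda$-coalescent without total mergers. We prove that the law of the final partition determines the whole history $t\mapsto\Lambda_t$, up to a change of time, whenever the time-integrated measure gives mass $o(\varepsilon)$ to $[0,\varepsilon]$. This covers every history with dust and requires no regularity in time. Uniqueness also holds among histories with a positive density at the origin in an $L^1$ sense, a class containing Pitman–Yor hierarchies of finite or continuous depth with positive discounts. Finally, it holds among histories with finitely many epochs, each having either merger fractions bounded away from one or a Beta$(2-\alpha,\alpha)$ measure with $\alpha\neq1$. The first two results come with explicit inversion formulas.

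**Keywords:** species sampling models; exchangeable random partitions; $\Lambda$-coalescents; hierarchical priors; identifiability

## 1. Introduction

Many hierarchical priors in Bayesian nonparametrics are built by iterating one operation. A base measure $H$ is replaced by

$$P=\sum_{j\ge1}p_j\delta_{Z_j}+\Big(1-\sum_{j\ge1}p_j\Big)H,\tag{1}$$

where the $Z_j$ are i.i.d. from $H$ and independent of the weights. Then $P$ serves as the base measure of the next level. Examples are the hierarchical Dirichlet process [1], hierarchical normalized random measures [2] and hierarchical species sampling models [3].

Bassetti and Ladelli [4] place these models in the class of *mixtures of species sampling sequences* (mSSS). They show that the observed partition arises by merging the blocks of a latent one, and they compute its law from the laws of the latent objects. They also point out that the latent sequence cannot be read from the observations. We study the corresponding inverse problem for laws: does the distribution of the observations determine the distribution of every latent level?

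The simplest instance of (1) is the spike-and-slab measure

$$P=x\,\delta_Z+(1-x)H,\qquad Z\sim H.\tag{2}$$

Suppose that such levels occur at depth $t\in[0,T]$, with weight $x<1$, according to a Poisson process of intensity $x^{-2}\Lambda_t(dx)\,dt$. The latent partitions then form a time-inhomogeneous version of the $\Lambda$-coalescent [5,6]. Since a change of time does not affect the final partition, we take each $\Lambda_t$ to be a probability measure. We call $(\Lambda_t)_{0\le t\le T}$ the *history*. Our results can be summarized as follows.

*Two histories that give the same law to the final partition are equal in each of these cases:*

1. *one of them satisfies $\int_0^T\Lambda_t([0,\varepsilon])\,dt=o(\varepsilon)$, and the other is arbitrary;*
2. *for both, $\Lambda_t([0,\varepsilon])/\varepsilon$ converges in $L^1(dt)$ as $\varepsilon\downarrow0$, and one of the two limits vanishes on no interval;*
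3. *both have finitely many epochs, in each of which $\Lambda_t$ is a fixed measure that is supported away from $1$ or is Beta$(2-\alpha,\alpha)$ with $\alpha\ne1$.*

In the first two cases, a distribution at one time thus determines a generator that depends on time in an arbitrary measurable way.

The closest identifiability results that we know come from population genetics. The allele frequency spectrum does not determine a general history of population sizes [7], although it does so within suitable piecewise-defined families [8]. Identifiability of a time-independent measure $\Lambda$, or of a variable speed, is studied in [9,10]. In these works the shape of $\Lambda$ does not change in time. Recovering a constant $\Lambda$ in our setting is elementary, because the probabilities of seeing no ties give the moments of $\int_0^T\Lambda_t\,dt$. The difficulty is to recover the *order* of the mergers. In this respect our results resemble the theorem that a path is determined by all its iterated integrals [11]. That theorem does not apply here, since a partition provides only certain combinations of these integrals.

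Our method is to weight partition probabilities by a complex power of the number of clusters in a much larger sample. With dust, this multiplies $\Lambda_t(dx)$ by a power of $1-x$, and the sample size becomes a free Laplace parameter for time. With power-law growth, the power depends on $t$ and records the depth of each merger. The limit theorem behind the method, Proposition 2, is a time-inhomogeneous version of the Ornstein–Uhlenbeck-type limits of Möhle and Vetter [12], taken jointly with the partition of a fixed subsample. We prove it in full.

Section 2 recalls the necessary facts on partitions and species sampling. Section 3 defines the model and states the theorems. Section 4 studies the weighted partition probabilities, and Section 5 uses them to recover the history.

## 2. Background Materials

### 2.1. Exchangeable Random Partitions

Let $\mathcal P_n$ be the set of partitions of $[n]=\{1,\dots,n\}$. The law of an exchangeable partition of $\mathbb N$ is given by its Exchangeable Partition Probability Function (EPPF). Its value $\mathfrak q(n_1,\dots,n_k)$ is the probability of one specified partition with these block sizes. We write $1^k$ for $k$ blocks of size one.

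Given EPPFs $\mathfrak q$ and $\mathfrak r$, merge the blocks of a $\mathfrak q$-partition according to an independent $\mathfrak r$-partition of their labels. We denote the EPPF of the result by $\mathfrak q*\mathfrak r$.

**Lemma 1.** *Let $\mathfrak r(1^k)>0$ for all $k$. If $\mathfrak q*\mathfrak r=\mathfrak q'*\mathfrak r$ or $\mathfrak r*\mathfrak q=\mathfrak r*\mathfrak q'$, then $\mathfrak q=\mathfrak q'$.*

**Proof.** Merging according to $\mathfrak r$ defines a transition matrix on $\mathcal P_n$, and $*$ corresponds to the product of these matrices. The matrix of $\mathfrak r$ is triangular with diagonal entries $\mathfrak r(1^k)$, so it is invertible. □

For $0<\sigma<1$ and $\theta>-\sigma$, the Pitman–Yor EPPF $PY(\sigma,\theta)$ is

$$\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{i=1}^k(1-\sigma)_{n_i-1},$$

where $(x)_n$ is the rising factorial. By Theorem 12 of [5], for $0<\sigma,\tau<1$ and $\theta>-\sigma\tau$,

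$$PY(\sigma,\theta)*PY(\tau,\theta/\sigma)=PY(\sigma\tau,\theta).\tag{3}$$

### 2.2. Species Sampling Models

Let $SSrp(\mathfrak q,H)$ be the law of (1) when the weights correspond to $\mathfrak q$ by Kingman's theorem. Here $H$ is any probability measure on a Polish space. If $\tilde H$ is random and $P\mid\tilde H\sim SSrp(\mathfrak q,\tilde H)$, a sequence $\xi$ sampled from $P$ is an mSSS.

**Proposition 1** ([4], Propositions 3 and 4). *Such a sequence is obtained by assigning the terms of an exchangeable sequence $Z'$, with the law of a sample from $\tilde H$, to the blocks of an independent $\mathfrak q$-partition. The partition induced by $\xi$ has EPPF $\mathfrak q*\mathfrak q^{(0)}$, where $\mathfrak q^{(0)}$ is the EPPF of the partition induced by $Z'$.*

In particular, $\tilde H\sim SSrp(\mathfrak r,H)$ gives $P\sim SSrp(\mathfrak q*\mathfrak r,H)$.

## 3. Hierarchies of Continuous Depth

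### 3.1. Definitions and Relation to Other Models

**Definition 1.** *A history $\Lambda$ consists of a number $T\in[0,\infty)$ and a measurable family $(\Lambda_t)_{0\le t\le T}$ of probability measures on $[0,1)$. Families that agree for almost every $t$ are identified.*

The associated coalescent $(\Pi(t))_{0\le t\le T}$ starts from singletons. When its restriction $\Pi_n(t)$ to $[n]$ has $b$ blocks, any given $j\ge2$ of them merge at rate

$$\int x^{j-2}(1-x)^{b-j}\Lambda_t(dx).$$

These rates are consistent in $n$, as in [5]. Let $\mathfrak q_{s,t}$ be the EPPF describing the mergers between times $s$ and $t$. Then $\mathfrak q_{s,t}*\mathfrak q_{t,v}=\mathfrak q_{s,v}$ and $\mathfrak q_{s,t}(1^k)>0$. We call $\mathfrak q_\Lambda:=\mathfrak q_{0,T}$ the *terminal EPPF*.

Any finite measure on $[0,T]\times[0,1)$ with a diffuse time marginal becomes a history after a change of time. The normalization in Definition 1 is therefore no restriction.

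Given $H$, define a Markov process running down the hierarchy by $P_T=H$ and $P_s\mid P_t\sim SSrp(\mathfrak q_{s,t},P_t)$ for $s<t$. This is a time-inhomogeneous form of the generalized Fleming–Viot process of [13]. For every $t$, a sequence sampled from $P_0$ is an mSSS with latent EPPF $\mathfrak q_{0,t}$ and random base measure $P_t$.

For $\operatorname{Re}z\ge0$, put

$$m_t(z)=\int(1-x)^z\Lambda_t(dx),\qquad M_t(z)=\int_0^tm_s(z)\,ds,\qquad \bar\Lambda=\int_0^T\Lambda_t\,dt.$$

**Definition 2.** *A history is regular, with density $c\in L^1[0,T]$ at the origin, if*

$$\lim_{\varepsilon\downarrow0}\int_0^T\Big|\frac{\Lambda_t([0,\varepsilon])}{\varepsilon}-c(t)\Big|\,dt=0.\tag{4}$$

Regularity with $c=0$ means exactly that $\bar\Lambda([0,\varepsilon])=o(\varepsilon)$. A regular history has $\Lambda_t(\{0\})=0$ for almost every $t$.

**Example 1** (Spike-and-slab hierarchies). If $\int x^{-2}\bar\Lambda(dx)<\infty$, then $P_0$ is obtained from $H$ through a Poisson number of levels (2). More generally, the history is said to have *dust* if $\int x^{-1}\bar\Lambda(dx)<\infty$. Every history with dust is regular with $c=0$, because $\bar\Lambda([0,\varepsilon])/\varepsilon\le\int_{[0,\varepsilon]}x^{-1}\bar\Lambda(dx)$.

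**Example 2** (Pitman–Yor hierarchies). Let $\vartheta$ be a measurable function on a bounded interval, with values in a compact subset of $(-1,\infty)$. After a change of time,

$$(1-x)^{\vartheta(s)}\,dx\,ds\tag{5}$$

is a regular history with $c>0$.

The choice $\vartheta(s)=\theta e^s$, $0\le s\le\log(1/\sigma)$, has terminal EPPF $PY(\sigma,\theta)$. Indeed, (3) gives $PY(e^{-s-h},\theta)=PY(e^{-s},\theta)*PY(e^{-h},\theta e^s)$. The last factor merges exactly $j\ge2$ given blocks out of $b$ with probability

$$h\int_0^1x^{j-2}(1-x)^{b-j+\theta e^s}dx+O(h^2),$$

and it performs several mergers with probability $O(h^2)$. Hence the forward equations hold. Every finite Pitman–Yor hierarchy with positive discounts is therefore of the form (5), with $\vartheta$ piecewise exponential.

### 3.2. Identifiability Theorems

**Theorem 1.** *Let $\Lambda$ and $\Lambda'$ be histories with $\mathfrak q_\Lambda=\mathfrak q_{\Lambda'}$. Then $\Lambda=\Lambda'$ under either of the following assumptions:*

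*(a) $\bar\Lambda([0,\varepsilon])=o(\varepsilon)$ as $\varepsilon\downarrow0$;*

*(b) both histories are regular, and the density $c$ of $\Lambda$ has positive integral over every nondegenerate subinterval of $[0,T]$.*

Kingman's coalescent, $\Lambda_t=\delta_0$, and the Beta$(2-\alpha,\alpha)$ coalescents with $\alpha>1$ are not regular. They are covered by a separate result.

**Theorem 2.** *Let $\Lambda$ and $\Lambda'$ be piecewise constant histories with finitely many epochs. Assume that the measure of each epoch either has compact support in $[0,1)$ or is Beta$(2-\alpha,\alpha)$ with $\alpha\in(0,2)\setminus\{1\}$. If $\mathfrak q_\Lambda=\mathfrak q_{\Lambda'}$, then $\Lambda=\Lambda'$.*

**Corollary 1.** *Let $\xi$ and $\xi'$ be sampled from the hierarchies $(\Lambda,H)$ and $(\Lambda',H')$, where $H$ is not finitely supported. Assume that the two histories fall under Theorem 1(a), Theorem 1(b) or Theorem 2. If $\xi$ and $\xi'$ have the same law, then $H=H'$ and $\Lambda=\Lambda'$. In particular, the laws of the latent processes $(\Pi(t))_t$ and $(P_t)_t$ are determined.*

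**Proof.** The law of $\xi_1$ is $H$, so $H=H'$. Let $\mathfrak h$ be the EPPF induced by an i.i.d. sample from $H$. Then $\mathfrak h(1^k)>0$ for all $k$. Proposition 1 gives $\mathfrak q_\Lambda*\mathfrak h=\mathfrak q_{\Lambda'}*\mathfrak h$, and Lemma 1 gives $\mathfrak q_\Lambda=\mathfrak q_{\Lambda'}$. □

**Remark 1.** Three natural enlargements of the model destroy uniqueness. Write $\mathfrak c_x$ for the EPPF of the level (2).

- *Total mergers.* The level $\mathfrak c_1$ commutes with every EPPF, so its depth cannot be recovered.
- *Two simultaneous mergers.* The level $\mathfrak c_x*\mathfrak c_x$ performs at most two mergers at once and commutes with $\mathfrak c_x$. Two Poisson epochs made of these two kinds of level can be interchanged.
- *A level at a deterministic depth.* By [14], $PY(\sigma,\theta)=PY(\sigma,\theta+1)*\mathbb E[\mathfrak c_B]$, where $B\sim\mathrm{Beta}((1-\sigma)/\sigma,(\theta+\sigma)/\sigma)$. Thus part (b) fails if one such level is allowed.

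## 4. Partition Probabilities Weighted by the Number of Clusters

Unless otherwise stated, $\Lambda$ is regular in this section. Fix $u\in\mathbb R$ and put

$$a(t)=\exp\Big(-\int_t^Tc(s)\,ds\Big),\qquad\beta(t)=u\,a(t).$$

Note that $\beta'=c\beta$ almost everywhere and $\beta(T)=u$.

### 4.1. Explicit Expression of the Weights

For $\pi\in\mathcal P_r$, let $\pi^x$ be obtained by marking each block independently with probability $x$ and merging the marked blocks. For $w:\mathcal P_r\to\mathbb C$, define

$$Q_tw(\pi)=\int\frac{(1-x)^{i\beta(t)}\,\mathbb E[w(\pi^x)]-w(\pi)+i\beta(t)x\,w(\pi)}{x^2}\,\Lambda_t(dx).$$

The integrand is bounded. Given $\pi\in\mathcal P_r$, solve

$$\dot w_t=-Q_tw_t,\qquad w_T=\mathbf 1_{\{\pi\}},\tag{6}$$

and let $W^u(\pi)$ be the value of $w_0$ at the partition into singletons. It depends only on the block sizes of $\pi$.

For $u=0$, $Q_t$ is the generator of $\Pi_r(t)$ and $W^0=\mathfrak q_\Lambda$. In this case the definitions and the next lemma apply to every history, regular or not.

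For $\operatorname{Re}z\ge0$, set

$$A_k(z)=\int_0^T\exp\{-kM_t(z)-(k+1)M_t(z+1)\}\,m_t(z)\,dt.\tag{7}$$

**Lemma 2.** *For $k\ge1$, one has $W^u(1^k)\ne0$ and*

$$\frac{W^u(1^{k+1})}{W^u(1^k)}=\exp\Big\{-k\int_0^Tm_t\big(k-1+iu\,a(t)\big)\,dt\Big\}.\tag{8}$$

*If $c=0$ or $u=0$, then, for $k\ge2$ and $z=k-1+iu$,*

$$\frac{W^u(2,2,1^{k-2})}{W^u(1^k)}=\frac2{k+1}\Big\{\frac{1-e^{-kM_T(z)}}k-A_k(z)\Big\}.\tag{9}$$

**Proof.** Let $\varphi_b(x)=(1-x)^b+bx(1-x)^{b-1}$. At a partition with $b$ blocks, the diagonal entry of $Q_t$ is

$$d_b(t)=\int x^{-2}\{(1-x)^{i\beta(t)}\varphi_b(x)-1+i\beta(t)x\}\,\Lambda_t(dx).$$

The entry for merging two given blocks is $m_t(b-2+i\beta(t))$. By triangularity, $W^u(1^k)=\exp\int_0^Td_k(t)\,dt$. Since $\varphi_b-\varphi_{b+1}=bx^2(1-x)^{b-1}$,

$$d_{b+1}(t)-d_b(t)=-b\,m_t(b-1+i\beta(t)),$$

which proves (8).

A partition of type $(2,2,1^{k-2})$ is reached from $k+2$ singletons only by two binary mergers, in either order. When $\beta\equiv u$, variation of constants shows that the left side of (9) equals

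$$2\int_{0<s<t<T}m_s(z+1)\,e^{-(k+1)M_s(z+1)}\;m_t(z)\,e^{-kM_t(z)}\,ds\,dt.$$

Integrating in $s$ gives (9). □

Taking $u=0$ in (8), we obtain for every history

$$M_T(k-1)=\frac1k\log\frac{\mathfrak q_\Lambda(1^k)}{\mathfrak q_\Lambda(1^{k+1})},\qquad k\ge1.\tag{10}$$

Hence $\mathfrak q_\Lambda$ always determines $\bar\Lambda$ and its total mass $T$.

### 4.2. The Number of Clusters

For $\ell\in\mathbb R$ and $N=e^\ell$, define

$$G_t(\ell)=\int\frac{Nx-1+e^{-Nx}}{Nx^2}\,\Lambda_t(dx).$$

With $\psi(y)=\int_0^1ve^{-vy}dv$, differentiation in $\ell$ and Fubini's theorem give

$$G_t'(\ell)=N\int\psi(Nx)\,\Lambda_t(dx)=\int_0^\infty\frac{\Lambda_t([0,y/N])}{y/N}\,\big(-y\psi'(y)\big)\,dy.\tag{11}$$

Both $G_t$ and $G_t'$ lie between $0$ and $e^\ell/2$. Let $\ell_t(s)$ solve

$$\dot\ell_t=-G_t(\ell_t),\qquad\ell_0=s\ge0.$$

This solution is nonincreasing in $t$, increasing in $s$, and takes values in $[-T/2,s]$. Put $e_t(\ell)=|G_t'(\ell)-c(t)|$.

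**Lemma 3.** *One has $\ell_T(s)/s\to a(0)>0$ as $s\to\infty$. Moreover, there is a sequence $s_j\to\infty$ such that, for every $R>0$,*

$$\int_0^T\int_{-R}^Re_t(\ell_t(s_j)+y)\,dy\,dt\longrightarrow0.\tag{12}$$

*The same sequence can be used for any two given regular histories.*

**Proof.** The function $-y\psi'(y)$ is a probability density on $(0,\infty)$. The integral in (4) is bounded over all $\varepsilon>0$. By (4) and (11), the function $\eta(\ell)=\int_0^Te_t(\ell)\,dt$ is therefore bounded and tends to $0$ as $\ell\to\infty$.

Let

$$J_t(s)=\partial_s\ell_t(s)=\exp\Big(-\int_0^tG_v'(\ell_v(s))\,dv\Big),$$

and define

$$\delta_R(s)=\int_0^TJ_t(s)\Big\{e_t(\ell_t(s))+\int_{-R}^Re_t(\ell_t(s)+y)\,dy\Big\}dt.$$

For each $t$, change variables from $s$ to $\ell_t(s)$. This yields

$$\int_0^S\delta_R(s)\,ds\le(1+2R)\int_{-T-R}^{S+R}\eta(\ell)\,d\ell=o(S).\tag{13}$$

Differentiating $J_t(s)a(t)$ in $t$, and using $a\le1$, gives

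$$|J_t(s)a(t)-a(0)|\le\delta_R(s),\qquad0\le t\le T.\tag{14}$$

Integrating (14) in $s$ at $t=T$ and using (13) proves the first claim.

By (13), we can choose $s_j\ge j$ with $\delta_j(s_j)\le1/j$. For two histories, we apply this choice to the sum of their two functions $\delta_j$. By (14), $J_t(s_j)\ge a(0)/2$ for all $t$ when $j$ is large. Then (12) follows from the definition of $\delta_j$. □

Take $n=\lceil e^s\rceil$, let $N_t$ be the number of blocks of $\Pi_n(t)$, and set

$$Y_t=\log N_t-\ell_t(s),\qquad\tau_R=\inf\{t:|Y_t|\ge R\}.$$

Note that $Y_0\to0$ as $s\to\infty$.

A level of weight $x$ takes $N$ blocks to $N(1-\Delta)$ blocks, where $\Delta=(B-1)^+/N$ and $B\sim\mathrm{Bin}(N,x)$. Since $N^2\Delta^2\le B(B-1)$, we have $\mathbb E\Delta^2\le x^2$. Put

$$g_t(N)=\int x^{-2}\,\mathbb E[\Delta]\,\Lambda_t(dx)=\int\frac{Nx-1+(1-x)^N}{Nx^2}\,\Lambda_t(dx).$$

The inequality $0\le e^{-Nx}-(1-x)^N\le Nx^2e^{-Nx}$ gives

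$$0\le G_t(\log N)-g_t(N)\le\int e^{-Nx}\Lambda_t(dx)\le1.\tag{15}$$

**Lemma 4.** $\displaystyle\lim_{R\to\infty}\limsup_{s\to\infty}\mathbb P\{\tau_R\le T\}=0.$

**Proof.** Let $R\ge1$ and $f(y)=y^2/(R^2+y^2)$. Use Taylor's formula when $\Delta\le1/2$, and the bounds $0\le f\le1$ and $|f'|\le1/R$ when $\Delta>1/2$. This gives, with an absolute constant $C$,

$$|f(y+\log(1-\Delta))-f(y)+f'(y)\Delta|\le C\Delta^2\omega(\Delta),\qquad\omega(\Delta)=1\wedge\frac1{R(1-\Delta)}.$$

For $N\ge2$ and $B'\sim\mathrm{Bin}(N-2,x)$,

$$\mathbb E[\Delta^2\omega(\Delta)]\le x^2\,\mathbb E\,\omega\Big(\frac{B'+1}N\Big)\le2x^2\omega(x).$$

The first inequality uses $N^2\Delta^2\le B(B-1)$. The second uses $\mathbb E[(N-1-B')^{-1}]\le\{(N-1)(1-x)\}^{-1}$. For $N=1$, we have $\Delta=0$.

By (15), the drift of $f(Y_t)$ in Dynkin's formula is therefore at most

$$f'(Y_t)\{G_t(\ell_t)-G_t(\ell_t+Y_t)\}+\frac1R+2C\int\omega(x)\,\Lambda_t(dx).$$

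The first term is nonpositive, because $G_t$ is increasing and $f'(y)$ has the sign of $y$. Stopping at $\tau_R\wedge T$, we obtain

$$\tfrac12\,\mathbb P\{\tau_R\le T\}\le f(Y_0)+\frac TR+2C\int\omega\,d\bar\Lambda.$$

The last integral tends to $0$ as $R\to\infty$, since $\bar\Lambda$ has no mass at $1$. □

Let $K_n$ be the number of blocks of $\Pi_n(T)$. Lemmas 3 and 4 show that $\log K_n/\log n\to a(0)$ in probability. Thus case (b) of Theorem 1 is a regime of power-law growth.

### 4.3. The Weights Are Determined by the Terminal EPPF

**Proposition 2.** *Let $s_j$ be as in Lemma 3, and let $n_j=\lceil e^{s_j}\rceil$. For all $r\ge1$, $\pi\in\mathcal P_r$ and $u\in\mathbb R$,*

$$e^{-iu\ell_T(s_j)}\;\mathbb E\big[K_{n_j}^{iu}\,\mathbf 1\{\Pi_r(T)=\pi\}\big]\longrightarrow W^u(\pi).\tag{16}$$

*Consequently, two regular histories with the same terminal EPPF have the same ratios $W^u(\pi)/W^u(1^k)$.*

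**Proof.** Let $w_t$ solve (6), and consider the process

$$X_t=e^{i\beta(t)Y_t}\,w_t(\Pi_r(t)).$$

It is bounded uniformly in $j$. The left side of (16) is $\mathbb EX_T$, and $X_0\to W^u(\pi)$.

Suppose that $\Pi_n(t)$ has $N$ blocks and that $\Pi_r(t)=\varpi$. Mark the $N$ blocks independently with probability $x$. This defines $\Delta$ and $\varpi^x$ jointly. Set

$$Q_t^Nw(\varpi)=\int x^{-2}\,\mathbb E\big[(1-\Delta)^{i\beta(t)}w(\varpi^x)-w(\varpi)+i\beta(t)\Delta\,w(\varpi)\big]\Lambda_t(dx).$$

The integrand is bounded uniformly in $N$, $t$ and $x$. This follows from

$$\mathbb P\{\varpi^x\neq\varpi\}\le\binom r2x^2,\qquad|(1-\Delta)^{i\beta}-1+i\beta\Delta|\le C_u\Delta^2,\qquad\mathbb E\Delta^2\le x^2.$$

For fixed $x\in(0,1)$, $\Delta\to x$ in probability as $N\to\infty$. Since $\Lambda_t(\{0\})=0$ for almost every $t$, dominated convergence gives

$$\lim_{N_0\to\infty}\int_0^T\sup_{N\ge N_0}\|(Q_t^N-Q_t)w_t\|_\infty\,dt=0.\tag{17}$$

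Using $\beta'=c\beta$, the drift of $X_t$ is $e^{i\beta(t)Y_t}$ times

$$i\beta(t)\{c(t)Y_t+G_t(\ell_t)-G_t(\ell_t+Y_t)\}w_t\;+\;i\beta(t)\{G_t(\log N_t)-g_t(N_t)\}w_t\;+\;(Q_t^{N_t}-Q_t)w_t,$$

where all functions of a partition are evaluated at $\Pi_r(t)$.

Before $\tau_R$, the first expression in braces is bounded in modulus by $\int_{-R}^Re_t(\ell_t+y)\,dy$. Its time integral tends to $0$ by (12). Also before $\tau_R$, we have $N_t\ge\exp(\ell_T(s_j)-R)\to\infty$. Hence the time integrals of the other two terms tend to $0$ by (15) and (17).

It follows that $\mathbb EX_{T\wedge\tau_R}-X_0\to0$ for every $R$. Moreover, $|\mathbb EX_T-\mathbb EX_{T\wedge\tau_R}|$ is at most a constant times $\mathbb P\{\tau_R\le T\}$. Lemma 4 now proves (16).

For the last assertion, use a common sequence $s_j$ for the two histories. The expectations in (16) depend only on the terminal EPPF. The factor $e^{-iu\ell_T(s_j)}$ does not depend on $r$ or $\pi$, so it cancels in a ratio, and $W^u(1^k)\neq0$. □

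## 5. Recovery of the History

### 5.1. Zero Density at the Origin

**Proof of Theorem 1(a).** By (10), the two histories have the same $T$ and the same $\bar\Lambda$. Both are therefore regular with $c=0$, and they have the same function $M_T$.

Fix an integer $k\ge2$. By Proposition 2 and (9), the two functions $A_k$ agree on the line $\operatorname{Re}z=k-1$. They are holomorphic in $\operatorname{Re}z>0$ and continuous up to the boundary, so they agree for all $\operatorname{Re}z\ge0$. We may now hold $z$ fixed and vary $k$.

Fix an integer $j\ge0$ and put $U_t=M_t(j)+M_t(j+1)$. Since $\Lambda_t$ has no mass at $1$, both $M_t(j)$ and $U_t$ are continuous and strictly increasing in $t$. Let $\mu_j$ be the image of the Stieltjes measure $d(e^{M_t(j)})$ under $t\mapsto U_t$. Then (7) becomes

$$A_k(j)=\int_0^Te^{-(k+1)U_t}\,d\big(e^{M_t(j)}\big)=\int e^{-(k+1)y}\mu_j(dy),\qquad k\ge2.\tag{18}$$

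The measure $\mu_j$ is finite and supported in $[0,2T]$. By the Weierstrass theorem, applied in the variable $e^{-y}$, it is determined by (18). Thus it is the same for both histories.

By construction, $\mu_j([0,U_t])=e^{M_t(j)}-1$. Strict monotonicity then gives

$$M_t(j+1)=\min\big\{y\ge0:\mu_j([0,y])\ge e^{M_t(j)}-1\big\}-M_t(j).\tag{19}$$

Starting from $M_t(0)=t$, this recursion determines $M_t(j)$ for all $t$ and $j$. These numbers are the moments of $1-x$ under $\int_0^t\Lambda_s\,ds$. Hence this measure is the same for both histories at every $t$, and $\Lambda=\Lambda'$. □

Since the competing history is unrestricted, the inversion is also continuous.

**Corollary 2.** *Let $\bar\Lambda([0,\varepsilon])=o(\varepsilon)$, and let $\Lambda^{(m)}$ be any histories whose terminal EPPFs converge pointwise to $\mathfrak q_\Lambda$. Then $\Lambda^{(m)}_t(dx)\,dt\to\Lambda_t(dx)\,dt$ weakly.*

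**Proof.** By (10), the lengths converge to $T$ and $\bar\Lambda^{(m)}\to\bar\Lambda$ weakly on $[0,1]$. The measures $\Lambda_t^{(m)}(dx)\,dt$ are therefore relatively compact. Any limit point has Lebesgue measure on $[0,T]$ and $\bar\Lambda$ as its marginals, so it is a history $\Lambda'$.

Along the corresponding subsequence, the transition rates on each $\mathcal P_n$ are bounded and their time integrals converge uniformly. The Picard series of the forward equations then converge term by term, with a summable bound. Thus $\mathfrak q_{\Lambda'}=\mathfrak q_\Lambda$, and $\Lambda'=\Lambda$ by Theorem 1(a). □

In particular, in case (a), any method that fits the terminal EPPF consistently from independent replicates also estimates the history consistently.

### 5.2. Positive Density at the Origin

**Proof of Theorem 1(b).** By Proposition 2, the right side of (8) is the same for both histories. Its exponent is continuous in $u$ and real at $u=0$, so the exponents agree as well. Hence $\mathfrak q_\Lambda$ determines

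$$\int_0^T\!\!\int(1-x)^{k-1}\,e^{iu\,a(t)\log(1-x)}\,\Lambda_t(dx)\,dt,\qquad k\ge1,\ u\in\mathbb R.\tag{20}$$

By uniqueness of moments on $[0,1]$ and of Fourier transforms, (20) determines the image of $\Lambda_t(dx)\,dt$ under

$$(t,x)\mapsto\big(a(t)\log(1-x),\,x\big).$$

Since $0<x<1$ almost everywhere, it also determines the image under $(t,x)\mapsto(a(t),x)$.

The first marginal of this last measure is the image of Lebesgue measure on $[0,T]$ under $a$. A continuous nondecreasing function is determined by this image, so the two histories have the same function $a$. By assumption, $a$ is strictly increasing. The map $(t,x)\mapsto(a(t),x)$ is therefore invertible, and $\Lambda=\Lambda'$. □

**Remark 2.** This proof uses only the number of clusters and the index of the first repeated value. As a check, consider $PY(\sigma,\theta)$, for which $a=\sigma e^s$ in the time scale of (5). The right side of (8) is then

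$$\exp\Big\{-\int_0^{\log(1/\sigma)}\frac{k\,ds}{k+(\theta+iu\sigma)e^s}\Big\}=\frac{\theta+iu\sigma+k\sigma}{\theta+iu\sigma+k}.$$

This is the Pitman–Yor probability of a new species, with $\theta$ replaced by $\theta+iu\sigma$.

### 5.3. Finitely Many Epochs

**Proof of Theorem 2.** It suffices to show that the first epochs of the two histories have the same measure. Lemma 1 then lets us remove the shorter of these epochs from both histories, and we conclude by induction on the total number of epochs. By (10), one history is empty only if the other is.

Let the epochs of $\Lambda$ have lengths $t_1,\dots,t_L>0$ and moment functions $m_{(1)},\dots,m_{(L)}$, with consecutive measures distinct. Put

$$f_j(z)=z\,m_{(j)}(z-1),\qquad\rho_j(z)=\frac{f_j(z)}{f_j(z)+f_j(z+1)},\qquad\Phi_j(z)=\sum_{l\le j}t_l\{f_l(z)+f_l(z+1)\}.$$

For a measure with compact support in $[0,1)$, $f_j$ is entire of exponential type. For Beta$(2-\alpha,\alpha)$,

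$$f_j(z)=\frac{\Gamma(z+\alpha-1)}{\Gamma(\alpha)\Gamma(z)},\qquad\rho_j(z)=\frac z{2z+\alpha-1}.$$

All these functions belong to the field $\mathbb K$ of meromorphic functions of finite order. Allowing a complex subscript in (7) and integrating over each epoch gives

$$zA_z(z-1)=\sum_{j=1}^L\rho_j(z)\big(e^{-\Phi_{j-1}(z)}-e^{-\Phi_j(z)}\big).\tag{21}$$

By (9) with $u=0$, the functions (21) of the two histories agree at all integers $z\ge2$. Choose an integer $z_0\ge2$ such that $\int_{(0,1)}(1-x)^{z_0-1}\bar\Lambda(dx)\le1$. For $\operatorname{Re}z\ge z_0$, an atom at $0$ contributes to (7) an exponential factor of modulus at most one. Hence

$$|A_z(z-1)|\le Te^{2|z|+1}.$$

By Lemma A1, the two functions (21) agree on this whole half-plane. By Lemma A2, the sums of their terms with polynomial exponents must agree separately.

We claim that $\Phi_j$ is not a polynomial if one of the first $j$ measures differs from $\delta_0$. If a Beta measure occurs, the smallest of the corresponding values of $\alpha$ gives an uncancelled pole at $z=1-\alpha$. If none occurs, all terms of $\Phi_j$ are negative for real $z<-1$, and one of them grows exponentially as $z\to-\infty$. This proves the claim.

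If neither first measure is $\delta_0$, we obtain $\rho_1=\rho_1'$, where a prime refers to $\Lambda'$. The two probability measures then have the same ratios of consecutive moments, so they are equal.

It remains to exclude that $\Lambda$ starts with $\delta_0$ and $\Lambda'$ does not. In this case $L\ge2$ by (10), and $\rho_1(z)=z/(2z+1)$. The terms with polynomial exponents give

$$\rho_1'(z)-\rho_1(z)=\{\rho_2(z)-\rho_1(z)\}\,e^{-t_1(2z+1)}.\tag{22}$$

This is an identity between meromorphic functions, so we may let $z\to-\infty$ along the real axis. Consider the function $\rho$ of any admissible measure other than $\delta_0$.

- If its support is compact in $[0,1)$, with maximum $x^*>0$, then $m(z)/m(z-1)\to1-x^*$. Hence $\rho(z)\to1/(2-x^*)>1/2$.
- If it is a Beta measure, then $\rho(z)-\rho_1(z)\sim(2-\alpha)/(4z)$.

In both cases, $|\rho-\rho_1|$ is eventually bounded above by a constant and below by a positive multiple of $1/|z|$. The left side of (22) is thus bounded and the right side is unbounded, a contradiction. □

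## 6. Conclusions and Discussion

The formula of [4] computes the observed EPPF from the latent ones. For hierarchies driven by a $\Lambda$-coalescent without total mergers, we have reversed this computation in three settings. When $\bar\Lambda([0,\varepsilon])=o(\varepsilon)$, the history is unique among all histories, and it is recovered by (16), (18) and (19). With a positive density at the origin, it is unique among regular histories, and it is recovered from (20). With finitely many epochs of the kinds allowed in Theorem 2, it is unique within that class.

We have not proved uniqueness for every history. The main case left open is arbitrary time dependence when $\bar\Lambda([0,\varepsilon])/\varepsilon$ is unbounded, for instance in the presence of a Kingman component. For a regular history whose density vanishes on several intervals, the proof of Theorem 1(b) still applies in part. Among regular histories, it identifies $\Lambda_t$ outside those intervals and its integral over each of them.

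Our results concern the law of the observations, and they give no rate of estimation. The inversion involves moment problems, so quantitative bounds will probably require further assumptions on the history.

## Appendix A

The first lemma is Carlson's theorem; see Chapter 9 of [15].

**Lemma A1.** *Let $F$ be holomorphic in $\operatorname{Re}z>0$ and continuous up to the boundary, with $|F(z)|\le Ce^{\kappa|z|}$ for some $\kappa<\pi$. If $F$ vanishes at all nonnegative integers, then $F=0$.*

The second is a classical independence property of exponentials, going back to Borel.

**Lemma A2.** *Let $c_j,\Phi_j\in\mathbb K$ be finitely many functions such that $\sum_jc_je^{\Phi_j}=0$ on a nonempty open set. Then the sum over the indices for which $\Phi_j$ is a polynomial also vanishes.*

**Proof.** Exponentials of polynomials belong to $\mathbb K$. After grouping terms, it suffices to prove that the $e^{\Phi_j}$ are linearly independent over $\mathbb K$ when no two exponents differ by a polynomial.

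Otherwise, take a shortest relation and divide by its first term, to get $1+\sum_jb_je^{\Psi_j}=0$ with $b_j\ne0$ and no $\Psi_j$ a polynomial. The field $\mathbb K$ is closed under differentiation, so the derivative of this relation is a shorter one and must be trivial. Each $b_je^{\Psi_j}$ is thus constant, and $e^{\Psi_j}\in\mathbb K$. Then $\Psi_j$ has no poles, and Hadamard's theorem shows that it is a polynomial, a contradiction. □

## References

1. Teh, Y.W.; Jordan, M.I.; Beal, M.J.; Blei, D.M. Hierarchical Dirichlet processes. *J. Am. Stat. Assoc.* **2006**, *101*, 1566–1581.
2. Camerlenghi, F.; Lijoi, A.; Orbanz, P.; Prünster, I. Distribution theory for hierarchical processes. *Ann. Stat.* **2019**, *47*, 67–92.
3. Bassetti, F.; Casarin, R.; Rossini, L. Hierarchical species sampling models. *Bayesian Anal.* **2020**, *15*, 809–838.
4. Bassetti, F.; Ladelli, L. Mixture of species sampling models. *Mathematics* **2021**, *9*, 3127.
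5. Pitman, J. Coalescents with multiple collisions. *Ann. Probab.* **1999**, *27*, 1870–1902.
6. Sagitov, S. The general coalescent with asynchronous mergers of ancestral lines. *J. Appl. Probab.* **1999**, *36*, 1116–1125.
7. Myers, S.; Fefferman, C.; Patterson, N. Can one learn history from the allelic spectrum? *Theor. Popul. Biol.* **2008**, *73*, 342–348.
8. Bhaskar, A.; Song, Y.S. Descartes' rule of signs and the identifiability of population demographic models from genomic variation data. *Ann. Stat.* **2014**, *42*, 2469–2493.
9. Spence, J.P.; Kamm, J.A.; Song, Y.S. The site frequency spectrum for general coalescents. *Genetics* **2016**, *202*, 1549–1561.
10. Koskela, J.; Jenkins, P.A.; Spanò, D. Bayesian non-parametric inference for $\Lambda$-coalescents: Posterior consistency and a parametric method. *Bernoulli* **2018**, *24*, 2122–2153.
11. Hambly, B.; Lyons, T. Uniqueness for the signature of a path of bounded variation and the reduced path group. *Ann. Math.* **2010**, *171*, 109–167.
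12. Möhle, M.; Vetter, B. Scaling limits for a class of regular $\Xi$-coalescents. *Stoch. Process. Appl.* **2023**, *162*, 387–422.
13. Bertoin, J.; Le Gall, J.-F. Stochastic flows associated to coalescent processes. *Probab. Theory Relat. Fields* **2003**, *126*, 261–288.
14. Dong, R.; Goldschmidt, C.; Martin, J.B. Coagulation–fragmentation duality, Poisson–Dirichlet distributions and random recursive trees. *Ann. Appl. Probab.* **2006**, *16*, 1733–1750.
15. Boas, R.P. *Entire Functions*; Academic Press: New York, NY, USA, 1954.
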